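\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\mathrel{\mathop{:}}=}
\newcommand{\prior}{\mathrm{prior}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\numberwithin{equation}{section}

\title{How Fast Can the Online Natural Gradient\\ Forget Its Prior?}
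\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online natural gradient is an extended Kalman filter, and learning
rates above $1/t$ amount to letting the weight $w_t$ of the Bayesian prior
fade. We determine how fast it may fade. For logistic regression on
i.i.d.\ bounded inputs with a density, and any regular learning rate
schedule, the algorithm converges almost surely if and only if these
weights have infinite entropy: $\sum_t w_t\ln(e/w_t)=\infty$. Otherwise,
from every initialization, the parameter tends to infinity with positive
probability.

Thus the learning rate $c/t$ with $c\geq1$ is safe exactly when $c\leq 2$,
and $t^{-\alpha}$ with $\alpha<1$ never is. The threshold depends neither
on the dimension nor on the data distribution. Keeping any fixed positive
weight on the prior restores almost sure convergence for all these rates.
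\end{abstract}

The online natural gradient \cite{Ama98} preconditions each stochastic
gradient by the inverse of a running estimate of the Fisher matrix.
Ollivier \cite{Oll18} proved that if this estimate is refreshed at a rate
equal to the learning rate $\eta_t$, the algorithm coincides with an
extended Kalman filter. The rate $1/(t+1)$ gives the filter that remembers
everything. Larger rates give a filter with \emph{fading memory}, which
discounts the past by a factor $1-\lambda_t$ at each step. After $t$ steps
the Bayesian prior is left with the weight
\[
w_t=(1-\lambda_1)\cdots(1-\lambda_t).
\]
It is remarked in \cite[\S2.2]{Oll18} that usual learning rates make $w_t$
decay very quickly, and that this weakens the Bayesian reading of the
algorithm.

We ask whether more than an interpretation is lost. Is there a speed of
forgetting beyond which the algorithm stops converging, and what is it?

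The usual tools suggest that there is none among Robbins--Monro schedules.
Take logistic regression on non-separable i.i.d.\ data. The loss is
strictly convex, the gradients are bounded, the Fisher matrix equals the
Hessian, and the averaged differential equation is globally stable.
Nevertheless there is a sharp threshold (Theorem~\ref{thm:main},
Corollary~\ref{cor:iff}): convergence is almost sure if and only if
\[
\Ent(w)\deq\sum_{t\geq0} w_t\ln(e/w_t)=\infty .
\]
Table~\ref{tab} gives examples. The largest safe rate of the form $c/t$ is
$2/t$, which weights each observation in proportion to its date.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Learning rate $\eta_t$ & Order of $w_t$ & Behavior, from any initialization\\
\hline
$c/t$, \ $1\leq c\leq2$ & $t^{1-c}$ & converges almost surely\\
$2/t+\beta/(t\ln t)$, \ $\beta\leq2$ & $t^{-1}(\ln t)^{-\beta}$ & converges almost surely\\
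\hline
$2/t+\beta/(t\ln t)$, \ $\beta>2$ & $t^{-1}(\ln t)^{-\beta}$ & diverges with positive probability\\
$c/t$, \ $c>2$ & $t^{1-c}$ & diverges with positive probability\\
$t^{-\alpha}$, \ $0<\alpha<1$ & $\exp(-\Theta(t^{1-\alpha}))$ & diverges with positive probability\\
\hline
\end{tabular}
\caption{The online natural gradient for logistic regression.}
\label{tab}
\end{table}

On the diverging trajectories, the predictions saturate, the Fisher
estimate receives almost nothing, and the algorithm turns into a perceptron
with steps of size $1/w_t$. This need not be rare: its probability tends to
$1$ when the parameter is initialized by sampling from an increasingly
vague prior. We also show that the regularization proposed in
\cite[Prop.~4]{Oll18} on Bayesian grounds removes the phenomenon, however
small its strength (Theorem~\ref{thm:reg}).

\paragraph*{Related work.}
Mass\'e and Ollivier \cite{MO20} prove local convergence of the online
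natural gradient, when the initial error and the overall learning rate are
small enough for the data sequence at hand.

The published global results that we know for logistic regression modify
the algorithm so as to keep the curvature estimate away from zero. Bercu,
Godichon-Baggioni and Portier \cite{BGP20} consider the rate $1/t$. They
report that they could not prove convergence of the unmodified recursion,
and put a floor under the curvature. The same device is used in
\cite{dVW21} to obtain risk bounds. Boyer and Godichon-Baggioni \cite{BG20}
allow rates $t^{-\alpha}$ with $1/2<\alpha<1$, provided the inverse Hessian
estimate is $O(t^\beta)$ for some $\beta<\alpha-1/2$. Bercu, Fredes and
Gbaguidi \cite{BFG25} work at rate $1/t$ and add squared gradients to the
Hessian estimate. For the recursion of \cite{Oll18}, our criterion says
exactly when such a safeguard is needed.

Logistic filters with forgetting are used in statistics \cite{MRMB12}, and
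a deterministic analysis of fading memory for least squares appears in
\cite{Ber96}. Blow-up of the covariance under forgetting is known in
adaptive control as \emph{wind-up} \cite{AW95}, and forgetting towards a
fixed prior is a classical remedy \cite{KZ93}. There, wind-up is caused by
inputs that fail to explore some direction. Here the inputs explore all
directions, and the filter discards their information through its own
overconfidence.

We borrow three tools. The energy identity \eqref{eq:energy} is the one
used for the online Newton step \cite{HAK07,dVW21}; we center it at the
origin, as is done for perceptrons on non-separable data \cite{BL70}.
Summing the decrements of the trace of the covariance is used in
\cite{BFG25}. The last step of the convergence proofs is the ODE method
\cite{Lju77,KC78}. The main new ingredients are estimates, of matching
order, on how often a saturated filter recovers information
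(Lemma~\ref{lem:survive} and Proposition~\ref{prop:drop}).

\paragraph*{Perspectives.}
We treat two classes, bounded inputs with a density, and a Fisher decay
rate equal to the learning rate. The density is used in both directions,
and discrete inputs may have another threshold. Among decreasing schedules,
one kind is left open: those with infinite entropy for which $t\eta_t$ is
unbounded, which forces $t\eta_t$ to oscillate. Finally, from a good
initialization the probability of divergence may be extremely small, and we
do not estimate it.

\paragraph*{Organization of the text.}
Section~\ref{sec:setting} defines the model and the algorithm.
Section~\ref{sec:main} explains the criterion heuristically, states it, and
proves its two halves. Section~\ref{sec:reg} treats the regularized
algorithm. The Appendix contains the ODE argument shared by both
convergence results.

\section{Problem setting, learning rates, prior weights}
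\label{sec:setting}

\subsection{Problem setting}

We observe i.i.d.\ pairs $(u_t,y_t)\in\R^d\times\{0,1\}$, generating a
filtration $(\F_t)$. The model gives the label $1$ the probability
$\sigma(\theta\cdot u)$, where $\sigma(a)=1/(1+e^{-a})$. It need not be
well specified, and it may or may not have an intercept.

\begin{assum}\label{ass}
Either $u=x$ or $u=(1,x)$, where $x$ is a bounded random vector of
dimension at least $2$ with a bounded density. On some open ball, the two
measures $\Pr(x\in\cdot\,,\,y=0)$ and $\Pr(x\in\cdot\,,\,y=1)$ have
densities bounded away from $0$.
\end{assum}

This assumption is in force throughout. We denote by $\U$ the set of inputs
$u$ whose $x$ lies in this ball, by $\Pi$ the orthogonal projection onto
the $x$-coordinates, and by $R\geq1$ a bound on the Euclidean norm $|u|$.
We set $a^-\deq\max(-a,0)$. In proofs, $c$ and $C$ are positive
deterministic constants that do not depend on time and may change from line
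to line.

Everything can be expressed through the signed input $\xi\deq(2y-1)u$. The
expected loss and the Fisher matrix are
\[
L(\theta)=-\E\ln\sigma(\theta\cdot\xi),\qquad
J(\theta)=\nabla^2L(\theta)=\E\big[\sigma'(\theta\cdot\xi)\,\xi\xi^\top\big].
\]

\begin{lem}\label{lem:data}
There are $\kappa\in(0,1)$ and $C$ such that for all unit vectors $v$, all
$\theta\in\R^d$ and all $\eps>0$:
\begin{enumerate}
\item[(i)] $\Pr(|v\cdot\xi|\geq\kappa,\ \theta\cdot\xi\leq0)\geq\kappa$;
\item[(ii)] $\Pr(|v\cdot\xi|\leq\eps)\leq C\eps$;
\item[(iii)] $\E\,|\theta+\xi|^{-1}\leq C$.
\end{enumerate}
\end{lem}

\begin{proof}
The set of $x$ with $|u|\leq R$ and $|v\cdot u|\leq\eps$ has Lebesgue
measure $O(\eps)$, uniformly in $v$. Indeed, if $|\Pi v|\geq1/(4R)$ it lies
in a slab of width $8R\eps$; otherwise there is an intercept and
$|v\cdot u|\geq1/2$. This gives (ii). It also shows that for small $\kappa$
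we have $|v\cdot u|\geq\kappa$ on half of $\U$. For each such $u$, one of
the two labels makes $\theta\cdot\xi\leq0$, whence (i). Finally (iii) holds
because $1/|x|$ is locally integrable in dimension at least $2$.
\end{proof}

In particular,
\begin{equation}\label{eq:coercive}
\E(\theta\cdot\xi)^-\geq\kappa^2|\theta|,\qquad
\E\,\xi\xi^\top\succeq\kappa^3\Id .
\end{equation}
So $L$ tends to infinity at infinity, has a positive definite Hessian, and
has a unique minimizer $\theta^*$.

\subsection{Natural gradient and fading memory}

A \emph{schedule} is a positive nonincreasing sequence $(\eta_t)_{t\geq0}$
tending to $0$, with $\eta_1<1$ and $1/\eta_t\leq1/\eta_{t-1}+1$. The last
condition says that the forgetting rates $\lambda_t$ below are nonnegative.
It implies $\eta_t\geq1/(t+1/\eta_0)$, so that $\sum\eta_t=\infty$.

\begin{defi}[Online natural gradient]\label{def:ng}
Start from $\theta_0\in\R^d$ and a positive definite matrix $J_0$. For
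$t\geq1$, set $\hat y_t=\sigma(\theta_{t-1}\cdot u_t)$ and
\begin{align}
J_t&=(1-\eta_t)J_{t-1}+\eta_t\,\hat y_t(1-\hat y_t)\,u_tu_t^\top,\label{eq:J}\\
\theta_t&=\theta_{t-1}+\eta_tJ_t^{-1}(y_t-\hat y_t)\,u_t .\label{eq:theta}
\end{align}
\end{defi}

Following \cite[Prop.~3]{Oll18}, define the Kalman covariance
$P_t\deq\eta_tJ_t^{-1}$, and the forgetting rates and prior weights
\begin{equation}\label{eq:w}
1-\lambda_t\deq\frac{\eta_{t-1}}{\eta_t}(1-\eta_t),\qquad
w_t\deq\prod_{s=1}^t(1-\lambda_s)=\frac{\eta_0}{\eta_t}\prod_{s=1}^t(1-\eta_s).
\end{equation}
Then $0\leq\lambda_t\leq\eta_t$. With the \emph{margin}
$a_t\deq\theta_{t-1}\cdot\xi_t$, the algorithm reads
\begin{equation}\label{eq:filter}
P_t^{-1}=(1-\lambda_t)P_{t-1}^{-1}+\sigma'(a_t)\,\xi_t\xi_t^\top,\qquad
\theta_t=\theta_{t-1}+\sigma(-a_t)\,P_t\xi_t .
\end{equation}

Let $\bar P_t\deq P_{t-1}/(1-\lambda_t)$ be the covariance just before
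observation $t$, and let $q_t\deq\sigma'(a_t)\,\xi_t^\top\bar P_t\xi_t$.
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
P_t=\bar P_t-\frac{\sigma'(a_t)}{1+q_t}\bar P_t\xi_t\xi_t^\top\bar P_t,\qquad
P_t\xi_t=\frac{\bar P_t\xi_t}{1+q_t},\qquad
\frac{\bar P_t}{1+q_t}\preceq P_t\preceq\bar P_t .
\end{equation}
Since $w_t\bar P_t=w_{t-1}P_{t-1}$, \emph{the matrices $w_tP_t$ are
nonincreasing}. Writing $p_t\deq\Tr P_t$, we have
\begin{equation}\label{eq:trace}
w_{t-1}p_{t-1}-w_tp_t
=w_t\,\frac{|\bar P_t\xi_t|^2}{1/\sigma'(a_t)+\xi_t^\top\bar P_t\xi_t}.
\end{equation}
We will use the elementary bounds
\begin{equation}\label{eq:sigma}
\tfrac14e^{-|a|}\leq\sigma'(a)\leq e^{-|a|},\qquad
|\sigma(-a)-\1_{a<0}|\leq e^{-|a|}.
\end{equation}

Observation $s$ enters $J_t$ with the weight
$\rho_{s,t}\deq\eta_tw_t/w_s\leq\eta_t$. The sum of these weights over
$1\leq s\leq t$ is $1-\prod_{s=1}^t(1-\eta_s)$, which increases from
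$\eta_1$ to $1$. The corresponding average size of the parameter is
\begin{equation}\label{eq:r}
r_t\deq\sum_{s=1}^t\rho_{s,t}\,|\theta_{s-1}|=(1-\eta_t)\,r_{t-1}+\eta_t\,|\theta_{t-1}| .
\end{equation}

Finally, note that
\begin{equation}\label{eq:equiv}
\Ent(w)<\infty\iff\sum_{t\geq1}w_t\ln t<\infty .
\end{equation}
Indeed, finite entropy and monotonicity give $w_t\leq C/t$, so
$\ln t\leq\ln(C/w_t)$. For the converse, treat separately the terms with
$w_t\leq t^{-2}$.

\section{Forgetting the prior: the entropy criterion}
\label{sec:main}

\subsection{The entropy criterion: heuristics}

Suppose $P_t$ has a large size $K$. One misclassified example then moves
$\theta$ by about $K$, so typical margins are of order $K$ as well. By
\eqref{eq:sigma}, the update \eqref{eq:filter} is then very close to
\[
P_t=\bar P_t,\qquad \theta_t=\theta_{t-1}+\1_{a_t<0}\,\bar P_t\xi_t .
\]
This is a perceptron whose steps grow like $1/w_t$. The data are not
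separable, so it keeps making mistakes.

Only an example close to the decision boundary can interrupt this. Its
information $\sigma'(a_t)\approx e^{-|a_t|}$ competes with
$P_t^{-1}\approx1/K$, so ``close'' means $|a_t|\lesssim\ln K$. Such an
example has probability about $(\ln K)/K$, and it removes a fixed fraction
of the trace of $P_t$. With $K\approx1/w_t$, the expected number of
interruptions over all times is about $\sum w_t\ln(1/w_t)$. If this is
finite, the perceptron regime can last forever.

Three things are missing from this argument. The perceptron regime must be
reachable from every initialization. Interruptions must also occur when
$P_t$ is badly conditioned, and must then affect its large eigenvalues,
although an example near the boundary carries almost no information in the
direction of $\theta$. Lastly, infinitely many interruptions must imply
convergence.

\subsection{Statement of the criterion}

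We say that the algorithm \emph{converges} if $\theta_t\to\theta^*$ and
$J_t\to J(\theta^*)$. We say that it \emph{winds up} if
$|\theta_t|\to\infty$ and $w_tP_t$ tends to a positive definite matrix. In
the latter case $L(\theta_t)\to\infty$ and $J_t\to0$.

\begin{thm}[Entropy criterion]\label{thm:main}
Consider the online natural gradient of Definition~\ref{def:ng}, under
Assumption~\ref{ass}.
\begin{enumerate}
\item If $\Ent(w)<\infty$, then from every initialization the algorithm
winds up with positive probability. If $P_0=K\Id$ and $\theta_0$ is drawn
from $\mathcal N(0,P_0)$ independently of the data, this probability tends
to $1$ as $K\to\infty$.
\item If $\Ent(w)=\infty$ and $t\eta_t$ is bounded, then from every
initialization the algorithm converges almost surely.
\end{enumerate}
\end{thm}

Call a schedule \emph{regular} if $t\eta_t$ is bounded or tends to
infinity. This holds, for instance, if $t\eta_t$ is eventually monotone.

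\begin{cor}\label{cor:iff}
For any regular schedule and any initialization, the online natural
gradient converges almost surely if and only if $\Ent(w)=\infty$. For
$\eta_t=c/(t+t_0)$ with $t_0\geq c\geq1$, this happens if and only if
$c\leq2$.
\end{cor}

Indeed, if $t\eta_t\to\infty$ then $w_t$ decays faster than any power of
$t$ by \eqref{eq:w}, so the entropy is finite. For $\eta_t=c/(t+t_0)$,
\eqref{eq:w} gives $w_t\asymp t^{1-c}$. The other rows of Table~\ref{tab}
follow in the same way. The range $1<\beta\leq2$ there shows that the
logarithm in the criterion matters: convergence can be almost sure even
though $\sum w_t<\infty$.

\subsection{Proofs for the finite entropy case}

In this section $\Ent(w)<\infty$. We first show that the perceptron regime
tends to persist, then that it can always be reached.

\begin{lem}[Persistence]\label{lem:survive}
For every $\Lambda\geq1$ there is a constant $C_\Lambda$, independent of
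the initialization, with the following property. Let $T\geq0$ and $K\geq3$,
and suppose $(K/\Lambda)\Id\preceq P_T\preceq K\Id$. Set
\[
K_t\deq\frac{Kw_T}{w_t},\qquad
\eps\deq\frac{\ln K}{1+|\theta_T|}+\sum_{t\geq T}\frac{\ln K_t}{K_t}.
\]
Then, given $\F_T$, the algorithm winds up with probability at least
$1-C_\Lambda\eps$.
\end{lem}

\begin{proof}
We work conditionally on $\F_T$. We may assume that $\eps$ is small, so
that $K$ is large. Let $G_t$ be the event that $|a_s|\geq3\ln K_s$ for all
$T<s\leq t$.

We always have $\bar P_s\preceq K_s\Id$ for $s>T$. So on $G_t$ we have
$q_s\leq R^2K_s^{-2}$ for $T<s\leq t$, and
$\prod_{T<s\leq t}(1+q_s)\leq e^{R^2\eps}\leq2$. By \eqref{eq:SM},
\begin{equation}\label{eq:lower}
w_tP_t\succeq\tfrac12w_TP_T\quad\text{and}\quad
\bar P_{t+1}\succeq\frac{K_{t+1}}{2\Lambda}\Id\qquad\text{on }G_t .
\end{equation}
Moreover, for $t>T$, \eqref{eq:SM} and \eqref{eq:sigma} give, on $G_t$,
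\[
\big|\theta_t-\theta_{t-1}-\1_{a_t<0}\bar P_t\xi_t\big|
\leq(K_t^{-3}+R^2K_t^{-2})RK_t\leq\kappa/2 .
\]
Therefore
\[
\frac{\1_{G_t}}{1+|\theta_t|}\leq\Big(1+\frac\kappa2\Big)\1_{G_{t-1}}
\left(\frac{\1_{a_t>0}}{1+|\theta_{t-1}|}
+\frac{2\Lambda}{K_t\,|\bar P_t^{-1}\theta_{t-1}+\xi_t|}\right).
\]
Let $m_t$ be the expectation of the left-hand side, with
$m_T=1/(1+|\theta_T|)$. As $\bar P_t$ is $\F_{t-1}$-measurable,
Lemma~\ref{lem:data}(i) and (iii) yield
$m_t\leq(1-\kappa/2)m_{t-1}+C\Lambda/K_t$. Thus
\[
m_t\leq(1-\kappa/2)^{t-T}m_T+C\Lambda\sum_{T<s\leq t}\frac{(1-\kappa/2)^{t-s}}{K_s}.
\]
Since $1-\lambda_j\geq1-\eta_1$ for all $j$, we have
$\ln K_{t+1}\leq C(t+1-s)\ln K_s$ for $T\leq s\leq t$. Summing over $t$,
\[
\sum_{t\geq T}m_t\ln K_{t+1}\leq C\Lambda\eps .
\]
By Lemma~\ref{lem:data}(ii),
$\Pr(G_t\setminus G_{t+1})\leq Cm_t\ln K_{t+1}$. So $\bigcap_tG_t$ has
probability at least $1-C\Lambda\eps$. On this event, $w_tP_t$ decreases to
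a positive definite limit by \eqref{eq:lower}. Also
$\sum1/(1+|\theta_t|)<\infty$ almost surely there, because
$\sum m_t<\infty$. Hence $|\theta_t|\to\infty$.
\end{proof}

\begin{lem}[Reachability]\label{lem:steer}
Fix an initialization and a nonzero $v\in\U$. There is a sequence of labels
such that, with the constant input $u_t=v$, the matrix $w_tP_t$ has a
positive definite limit and $\liminf w_t|\theta_t|>0$.
\end{lem}

\begin{proof}
Let $b_t\deq\theta_t\cdot v$, $h_t\deq1/(v^\top P_tv)$ and
$A_t\deq h_t/w_t$. By \eqref{eq:filter} and \eqref{eq:SM},
\begin{equation}\label{eq:scalar}
A_t=A_{t-1}+\frac{\sigma'(b_{t-1})}{w_t},\qquad
b_t=b_{t-1}+\frac{y_t-\sigma(b_{t-1})}{h_t},
\end{equation}
and $(w_tP_t)^{-1}=P_0^{-1}+(A_t-A_0)vv^\top$. It is enough to keep $A_t$
bounded while ensuring $\liminf w_t|b_t|>0$.

\emph{First phase: constant labels.} We claim that if all labels are $1$,
then
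\begin{equation}\label{eq:phase1}
\liminf_{t\to\infty}h_t\ln(1/w_t)=0 .
\end{equation}
In this case $b_t$ increases and $g_t\deq\sigma(-b_t)$ decreases. Set
$\zeta_t\deq\sigma'(b_{t-1})/h_t=1-A_{t-1}/A_t$. For $1\leq s\leq t$ we
have $\sigma'(b_{s-1})\geq\sigma(b_0)g_{t-1}\geq\sigma(b_0)\sigma'(b_{t-1})$.
Since $\eta_th_t\geq\sum_s\rho_{s,t}\,\sigma'(b_{s-1})$, this gives
$\zeta_t\leq C\eta_t$. In particular $\sup_t\zeta_t<1$, and
$A_t\leq CA_{t-1}$. Next,
\[
\ln g_{t-1}-\ln g_t=\int_{b_{t-1}}^{b_t}\sigma
\geq\frac{\sigma(b_{t-1})\,g_{t-1}}{h_t}=\zeta_t .
\]
So the increment of $\ln(A_tg_t)$ is at most
$-\ln(1-\zeta_t)-\zeta_t\leq C\eta_t^2$. With
$\Sigma_t\deq\sum_{s=1}^t\eta_s^2$, we get $A_tg_t\leq Ce^{C\Sigma_t}$.
By \eqref{eq:scalar},
$A_t^2-A_{t-1}^2\leq CA_{t-1}g_{t-1}/w_t\leq Ce^{C\Sigma_t}/w_t$. Summing,
\[
h_t^2\leq C\,t\,w_t\,e^{C\Sigma_t}.
\]

Suppose first that $\Sigma_t$ is bounded. If \eqref{eq:phase1} failed, we
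would have $w_t\ln^2(1/w_t)\geq c/t$ for large $t$. This forces
$w_t\geq t^{-2}$ for large $t$, and then $w_t\ln t\geq c/(4t\ln t)$,
contradicting \eqref{eq:equiv}.

Suppose now that $\Sigma_t$ is unbounded, and let
$\Gamma_t\deq\sum_{s=1}^t\eta_s$. For infinitely many $t$ we have
$\eta_t\geq t^{-2/3}$, hence $\Gamma_t\geq t^{1/3}$. Also
$\Sigma_t=o(\Gamma_t)$, and $w_t\leq Cte^{-\Gamma_t}$ by \eqref{eq:w}. So
$h_t^2\ln^2(1/w_t)\leq Ct\sqrt{w_t}\,e^{C\Sigma_t}$ tends to $0$ along
these times. This proves \eqref{eq:phase1}.

\emph{Second phase: large jumps.} Choose $T$ with $h_T\ln(1/w_T)\leq1/8$,
so large that $w_T\leq1/e$, $\eta_T\leq1/2$ and
$2\sum_{t\geq T}w_t\leq A_0$. Use the label $1$ before time $T$. At any
time $t$, the value $h_t$ does not depend on $y_t$, and the two possible
values of $b_t$ differ by $1/h_t$. For each $t\geq T$ we can therefore
choose $y_t$ so that $|b_t|\geq1/(2h_t)$. As long as $A_t\leq2A_T$,
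\[
|b_t|\geq\frac1{4A_Tw_t}\geq\frac{2w_T\ln(1/w_T)}{w_t}\geq2\ln(1/w_t),
\]
because $w\ln(1/w)$ is increasing on $(0,1/e]$. Then
$A_{t+1}-A_t\leq w_t^2/w_{t+1}\leq2w_t$. By induction,
$A_t\leq A_T+A_0\leq2A_T$ and $w_t|b_t|\geq1/(4A_T)$ for all $t\geq T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
By Lemma~\ref{lem:steer}, there are constants $c,C$ and a data sequence
with inputs in $\U$ such that, for all large $T$,
\[
c\Id\prec w_TP_T\prec C\Id,\qquad w_T|\theta_T|>c .
\]
For fixed $T$ these strict inequalities survive small perturbations of the
inputs. So they hold with positive probability by Assumption~\ref{ass}.
When they hold, Lemma~\ref{lem:survive} applies with $\Lambda=C/c$ and
$K_t=C/w_t$. Since the entropy is finite, $C_\Lambda\eps<1$ if $T$ is large
enough. This proves the first claim.

For the second, use Lemma~\ref{lem:survive} with $T=0$ and $\Lambda=1$.
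Then $\eps=\ln K/(1+|\theta_0|)+K^{-1}\sum_tw_t\ln(K/w_t)$. This tends to
$0$ in probability, since $|\theta_0|$ is of order $\sqrt K$.
\end{proof}

\subsection{Proofs for the infinite entropy case}

The key estimate says that the observations remove at least a multiple of
$\ln p_t$ from the trace, on average, whatever the conditioning of $P_t$.
It holds for every schedule.

\begin{prop}[Logarithmic recovery of information]\label{prop:drop}
For every $M>0$ there are integers $n,t_0$ and a constant $c>0$ such that,
for $t\geq t_0$, on the event $\{p_t\geq2,\ |\theta_t|\leq Mp_t\}$,
\begin{equation}\label{eq:drop}
\E\big[w_tp_t-w_{t+n}p_{t+n}\mid\F_t\big]\geq c\,w_t\ln p_t .
\end{equation}
\end{prop}

We need two lemmas. The first excludes covariances concentrated on the
intercept alone. The second shows that a few mistakes can place a
perceptron exactly on the decision boundary of the next input.

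\begin{lem}\label{lem:Pi}
There is $c_0>0$ such that $\|\Pi P_t\|\geq c_0p_t$ for all $t$, in
operator norm.
\end{lem}

\begin{proof}
The diagonal entries of $P\deq P_t$ indexed by $x$ are at most $\|\Pi P\|$.
It remains to bound the intercept entry $P_{00}$, if there is one. The
matrix $H\deq P^{-1}$ is a nonnegative combination of $P_0^{-1}$ and of the
$u_su_s^\top$, so $\|H\|\leq\Tr H\leq CH_{00}$. The identity $(HP)_{00}=1$
gives $H_{00}P_{00}\leq1+\|H\|\,\|\Pi P\|$. Also
$1=\|\Pi PH\|\leq\|H\|\,\|\Pi P\|$. Hence $P_{00}\leq2C\|\Pi P\|$.
\end{proof}

We identify $\U^n$ with an open subset of Euclidean space through the
$x$-coordinates. Given a vector $\phi$, a matrix $Q$ and signs
$\chi_1,\chi_2,\ldots\in\{\pm1\}$, set
\[
f_i(v_1,\ldots,v_i)\deq v_i\cdot\Big(\phi+Q\sum_{j<i}\chi_jv_j\Big).
\]
Then $\chi_if_i$ is the margin of the signed input $\chi_iv_i$ for a
perceptron with step matrix $Q$, started at $\phi$, after $i-1$ mistakes.

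\begin{lem}[Reaching the decision boundary]\label{lem:perc}
Let $\phi\neq0$, and let $Q\succeq0$ with $\Pi Q\neq0$. There are $n\geq1$,
signs $\chi_1,\ldots,\chi_n$, an open ball $\mathcal B\subset\U^n$ and
$\delta>0$ such that:
\begin{itemize}
\item throughout $\mathcal B$, $\chi_if_i\leq-\delta$ for $i<n$, and
$|Qv_n|\geq\delta$;
\item on $\mathcal B$, $f_n$ takes both values above $\delta$ and values
below $-\delta$.
\end{itemize}
\end{lem}

\begin{proof}
Since $\U$ spans $\R^d$, there is $v\in\U$ with $\Pi Qv\neq0$. Then
$v^\top Qv>0$. Let $\mathcal V\subset\U$ be an open ball around $v$ on
which $|Qu|$ is bounded away from $0$. Moving from $v$ in the direction
$\Pi Qv$, we find $v'\in\mathcal V$ with $\beta\deq v^\top Q(v'-v)>0$.

Choose the signs one at a time. If $f_n$ has no zero on the connected set
$\mathcal V^n$, pick $\chi_n$ so that $\chi_nf_n<0$ on $\mathcal V^n$, and
continue. Otherwise set $\chi_n=1$ and stop.

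Suppose the procedure never stops. Take $v_n=v$ and let
$v_1,\ldots,v_{n-1}$ range over $\{v,v'\}$. The extreme values of $f_n$
then differ by $(n-1)\beta$, so some choice gives $|f_n|\geq(n-1)\beta/2$.
With this choice and $v_{n+1}=v$, we have $f_{n+1}=f_n+\chi_nv^\top Qv$.
For large $n$ this has the sign of $f_n$, so $\chi_{n+1}=\chi_n$. Thus the
signs are eventually constant. But then $\chi_nf_n(v,\ldots,v)\to+\infty$,
a contradiction.

So some $f_n$ vanishes at a point of $\mathcal V^n$ where all earlier
$\chi_if_i$ are negative. The polynomial $f_n$ is not identically zero: for
$n=1$ because $\phi\neq0$, and for $n\geq2$ because $\beta>0$. It is affine
in each coordinate separately, hence harmonic. By the maximum principle it
takes both signs in every neighborhood of the zero. Take for $\mathcal B$ a
small ball around the zero, and then take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drop}]
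Write $K\deq p_t$. By Lemma~\ref{lem:Pi}, $P_t/K$ lies in the compact set
$\mathcal Q\deq\{Q\succeq0:\Tr Q=1,\ \|\Pi Q\|\geq c_0\}$. Note that the
left-hand side of \eqref{eq:drop} is nondecreasing in $n$.

\emph{Step 1: $K$ large and $|\theta_t|$ comparable to $K$.}
Fix $\phi\neq0$ and $Q\in\mathcal Q$, and take $n,\chi_i,\mathcal B,\delta$
from Lemma~\ref{lem:perc}. Define
\[
\tilde f_i\deq\frac1K\,v_i\cdot\Big(\theta_t+\sum_{j<i}\frac{w_t}{w_{t+j}}P_t\chi_jv_j\Big).
\]
Assume that $(\theta_t/K,P_t/K)$ lies in a small enough neighborhood of
$(\phi,Q)$, and that $t$ is large. The ratios $w_t/w_{t+j}$, $j\leq n$, are
then close to $1$. So $|\tilde f_i-f_i|\leq\delta/2$ on $\mathcal B$, and
$\tilde f_n$ has a bounded Lipschitz constant.

Fix two balls of equal radius in $\mathcal B$, on which $f_n>\delta$ and
$f_n<-\delta$ respectively. Join each point of the first to its translate
in the second. Along each of these parallel segments, $\tilde f_n$ goes
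from above $\delta/2$ to below $-\delta/2$. So for $\eps\leq\delta/2$ we
have $|\tilde f_n|\leq\eps$ on a length at least $c\eps$. By Fubini's
theorem, the set $\mathcal B\cap\{|\tilde f_n|\leq\eps\}$ has measure at
least $c\eps$.

Take $\eps=(\ln K)/(2K)$, with $K$ large. By Assumption~\ref{ass}, with
conditional probability at least $c(\ln K)/K$, the next $n$ signed inputs
are $\xi_{t+i}=\chi_iv_i$ with $(v_1,\ldots,v_n)$ in this set. On this
event, for $1\leq i\leq n$,
\[
\theta_{t+i-1}=\theta_t+\sum_{j<i}\frac{w_t}{w_{t+j}}P_t\xi_{t+j}+O(K^2e^{-\delta K/3}),
\quad
\bar P_{t+i}=\frac{w_t}{w_{t+i}}P_t+O(K^2e^{-\delta K/3}).
\]
Indeed, this is exact for $i=1$. If it holds for some $i<n$, then
$a_{t+i}\leq K\chi_i\tilde f_i+1\leq-\delta K/3$, and \eqref{eq:SM} and
\eqref{eq:sigma} give it for $i+1$.

At the last step we obtain $|a_{t+n}|\leq\frac12\ln K+1$, so
$\sigma'(a_{t+n})\geq1/K$. We also have
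$|\bar P_{t+n}\xi_{t+n}|\geq\delta K/2$ and $\|\bar P_{t+n}\|\leq2K$. By
\eqref{eq:trace}, this step lowers $w_sp_s$ by at least $cw_tK$.
Multiplying by the probability $c(\ln K)/K$ gives \eqref{eq:drop}.

Now fix $0<\mu_1<\mu_2$ and cover
$\{\mu_1\leq|\phi|\leq\mu_2\}\times\mathcal Q$ by finitely many such
neighborhoods. This proves \eqref{eq:drop}, with uniform constants, when
$t$ and $K$ are large and $\mu_1\leq|\theta_t|/K\leq\mu_2$.

\emph{Step 2: $K$ large and $|\theta_t|\leq\mu K$, where
$\mu\deq\kappa/(8d)$.}
Let $v$ be a top unit eigenvector of $P_t$. The event
$G\deq\{|v\cdot\xi_{t+1}|\geq\kappa,\ a_{t+1}\leq0\}$ has conditional
probability at least $\kappa$. On $G$ we have
$|\bar P_{t+1}\xi_{t+1}|\geq\kappa K/d$, and there are two possibilities.

If $q_{t+1}\geq1$, the denominator in \eqref{eq:trace} is at most
$2\xi_{t+1}^\top\bar P_{t+1}\xi_{t+1}\leq CK$. So this step already lowers
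$w_sp_s$ by $cw_tK$.

If $q_{t+1}<1$, then for large $t$, \eqref{eq:SM} gives
$K/2\leq p_{t+1}\leq2K$ and $2\mu K\leq|\theta_{t+1}-\theta_t|\leq2RK$.
Hence $\mu/2\leq|\theta_{t+1}|/p_{t+1}\leq6R$, and Step~1 applies at time
$t+1$. Together, the two cases give \eqref{eq:drop}.

\emph{Step 3: $K\geq2$ bounded.}
Then $|\theta_t|\leq MK$ is bounded, so $\sigma'(a_{t+1})\geq c$. On the
same event $G$, \eqref{eq:trace} is at least $cw_t$, which suffices.
\end{proof}

From now on $t\eta_t$ is bounded. Since $\lambda_t\leq\eta_t$ and $w_tp_t$
is nonincreasing, there is $D\geq2$ such that
\begin{equation}\label{eq:doubling}
w_s\leq Dw_t\quad\text{and}\quad p_t\leq Dp_s\qquad\text{for }1\leq s\leq t\leq2s .
\end{equation}
Proposition~\ref{prop:drop} requires $|\theta_t|\leq Mp_t$. The next lemma
provides a time-averaged version of this.

\begin{lem}[The covariance controls the parameter]\label{lem:budget}
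Let $B_t\deq\sum_{s=1}^t(1+p_s)$. There is a constant $C_1$ such that,
almost surely, $\sum_{s<t}|\theta_s|\leq C_1B_t$ for all large $t$.
\end{lem}

\begin{proof}
Let $V_t\deq\theta_t^\top P_t^{-1}\theta_t$. Expanding \eqref{eq:filter},
\begin{equation}\label{eq:energy}
V_t=(1-\lambda_t)V_{t-1}+\sigma'(a_t)a_t^2+2a_t\sigma(-a_t)+\sigma(-a_t)^2\,\xi_t^\top P_t\xi_t .
\end{equation}
By \eqref{eq:sigma}, for every real $a$,
\begin{equation}\label{eq:hinge}
\sigma'(a)a^2+2a\sigma(-a)\leq(a^2+2|a|)e^{-|a|}-2a^-\leq2-2a^- .
\end{equation}
Introduce the martingale
$\mathcal M_t\deq\sum_{s=1}^t(\E[a_s^-\mid\F_{s-1}]-a_s^-)$. It is
square-integrable, since each $\theta_s$ is a bounded random variable. By
\eqref{eq:coercive},
\begin{equation}\label{eq:W}
W_t\deq V_t+2\kappa^2\sum_{s<t}|\theta_s|\leq V_0+2R^2B_t+2\mathcal M_t .
\end{equation}
Set $Y_t\deq B_t+\max_{s\leq t}W_s$, which increases to infinity. We show
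that $\mathcal M_t=o(Y_t)$.

By \eqref{eq:doubling}, for $s\geq1$ we have $sp_s\leq2DB_s$, and
$p_s\leq p_0/w_s\leq Cs^b$ with $b=\log_2D$. So
$p_s^{1+b}\leq C(sp_s)^b\leq CB_s^b$, that is, $p_s\leq CB_s^{1-\beta}$
with $\beta=1/(1+b)$. Since $|\theta_s|^2\leq p_sV_s$, the predictable
quadratic variation satisfies
\[
\langle\mathcal M\rangle_t\leq R^2\max_{s<t}|\theta_s|\sum_{s<t}|\theta_s|\leq CY_t^{2-\beta/2}.
\]
The strong law for square-integrable martingales \cite{Duf97} states that
$\mathcal M_t=O(1+\langle\mathcal M\rangle_t^{1/2+\eps})$ almost surely,
for every $\eps>0$. Thus $\max_{s\leq t}|\mathcal M_s|=o(Y_t)$. Now
\eqref{eq:W} gives $Y_t\leq(1+2R^2)B_t+o(Y_t)$, and the lemma follows.
\end{proof}

We combine these results on dyadic blocks. Let $T_k\deq2^k$,
$\omega_k\deq w_{T_k}$ and $\pi_k\deq p_{T_k}$. The recent size of the
covariance is measured by
\[
z_0\deq1+\pi_0,\qquad z_{k+1}\deq\tfrac12z_k+1+\pi_{k+1}.
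\]
By \eqref{eq:doubling}, $z_{k+1}\leq(D+1)z_k$ and
$B_{T_{k+1}}\leq2DT_kz_k$. Let $E_k$ be the event that $z_k\geq16D$ and
that at least half of the times $s\in[T_k,T_{k+1})$ satisfy
\begin{equation}\label{eq:goodtime}
p_s\geq z_k/(8D)\quad\text{and}\quad|\theta_s|\leq4DC_1z_k .
\end{equation}

\begin{lem}\label{lem:blocks}
Almost surely there is a random $k_0$ such that, for $k\geq k_0$,
\begin{equation}\label{eq:contract}
\text{if $z_k\geq16D$ and $E_k$ fails, then }z_{k+1}\leq\tfrac34z_k .
\end{equation}
Moreover, for all $k$ beyond a deterministic index,
\begin{equation}\label{eq:cost}
\Pr(E_k\mid\F_{T_k})\;T_k\,\omega_k\ln z_k\leq C\,\E\big[\omega_k\pi_k-\omega_{k+2}\pi_{k+2}\mid\F_{T_k}\big].
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:budget}, for large $k$ the second condition in
\eqref{eq:goodtime} holds for at least half of the block. If $z_k\geq16D$
and $z_{k+1}>\frac34z_k$, then $\pi_{k+1}\geq z_k/8$. The first condition
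then holds on the whole block by \eqref{eq:doubling}, so $E_k$ occurs. This
proves \eqref{eq:contract}.

Let $I_s$ be the indicator that $z_k\geq16D$ and \eqref{eq:goodtime} holds.
It is $\F_s$-measurable. Proposition~\ref{prop:drop} with $M=32D^2C_1$
gives
\[
\E[w_sp_s-w_{s+n}p_{s+n}\mid\F_s]\geq c\,I_s\,\omega_k\ln z_k .
\]
Condition on $\F_{T_k}$ and sum over the block. For large $k$, the
differences on the left add up to at most
$n(\omega_k\pi_k-\omega_{k+2}\pi_{k+2})$. On the right,
$\sum_sI_s\geq\frac12T_k\1_{E_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
\emph{Step 1: almost surely, $\liminf z_k/(kT_k)=0$.}
Take expectations in \eqref{eq:cost} and sum over $k$. The right-hand side
telescopes, so $\sum_k\1_{E_k}T_k\omega_k\ln z_k<\infty$ almost surely.
Consider a trajectory on which this and \eqref{eq:contract} hold, and
suppose that $z_k\geq\delta kT_k$ for some $\delta>0$ and all large $k$.
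Set $e_k\deq kT_k\omega_k$. Then the sum of the $e_k$ over the blocks where
$E_k$ occurs is finite.

For the other blocks, note that $\nu_k\deq\omega_k(1+\pi_k)$ is
nonincreasing. Define $U_0\deq2\nu_0$ and
$U_{k+1}\deq\frac12U_k+\nu_{k+1}$. By induction, $U_k\geq2\nu_k$ and
$U_k\geq\omega_kz_k$. The first inequality shows that $U_k$ is
nonincreasing. If $k$ is large and $E_k$ fails, \eqref{eq:contract} gives
$\nu_{k+1}\leq\omega_kz_k/4\leq U_k/4$. Hence
\[
U_k-U_{k+1}\geq U_k/4\geq\delta e_k/4 .
\]
So these blocks also have a finite sum. Therefore $\sum e_k<\infty$, and
$\sum w_t\ln t<\infty$. By \eqref{eq:equiv}, this contradicts
$\Ent(w)=\infty$.

\emph{Step 2: almost surely, $z_k$ is bounded.}
The event $E_j$ requires $z_j\geq16D$, and in that case \eqref{eq:cost}
gives $\Pr(E_j\mid\F_{T_j})\leq Cz_j/(T_j\ln z_j)$. Distinguishing whether
$z_j\leq2^{j/2}$ or not, we get for large $j$
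\begin{equation}\label{eq:PE}
\Pr(E_j\mid\F_{T_j})\leq C\Big(2^{-j/2}+\frac{z_j}{jT_j}\Big).
\end{equation}
Fix $\delta>0$ and a large integer $l$. Let $\tau$ be the first $k\geq l$
with $z_k\leq\delta kT_k$, which is finite by Step~1. For $j\geq\tau$ set
\[
\bar z_j\deq\max\big\{(3/4)^{j-\tau}\delta\tau T_\tau,\ 16D(D+1)\big\}.
\]
The event $\{\tau\leq j,\ z_j\leq\bar z_j\}$ belongs to $\F_{T_j}$, and
$\bar z_j/(jT_j)\leq(3/8)^{j-\tau}\delta+C2^{-j}$. So by \eqref{eq:PE},
\[
\Pr\big(\text{for some $j\geq\tau$, $z_j\leq\bar z_j$ and $E_j$ occurs}\big)\leq C(\delta+2^{-l/2}).
\]
Outside this event, and if $k_0\leq l$, we have $z_j\leq\bar z_j$ for all
$j\geq\tau$ by induction. Indeed, use \eqref{eq:contract} when
$z_j\geq16D$, and $z_{j+1}\leq(D+1)z_j$ otherwise. Thus
\[
\Pr(\sup\nolimits_jz_j=\infty)\leq C(\delta+2^{-l/2})+\Pr(k_0>l).
\]
Let $l\to\infty$ and $\delta\to0$.

\emph{Step 3: conclusion.}
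By Step~2, $B_t=O(t)$ almost surely. By Lemma~\ref{lem:budget}, the average
$r_t\leq\eta_t\sum_{s<t}|\theta_s|$ is bounded. Convergence follows from
Proposition~\ref{prop:ode} in the Appendix.
\end{proof}

\section{Keeping the prior: the regularized case}
\label{sec:reg}

\subsection{Statement of the result, regularized case}

In \cite[Prop.~4]{Oll18}, a Gaussian prior
$\mathcal N(\theta_\prior,\Sigma_0)$ retains a constant weight $n_\prior$
while the observations fade. With $N\deq n_\prior\Sigma_0^{-1}$, the Fisher
update \eqref{eq:J} is unchanged and \eqref{eq:theta} becomes
\begin{equation}\label{eq:reg}
\theta_t=\theta_{t-1}+\eta_t(J_t+\eta_tN)^{-1}\Big((y_t-\hat y_t)u_t-\lambda_tN(\theta_{t-1}-\theta_\prior)\Big).
\end{equation}

\begin{thm}[A constant prior weight suffices]\label{thm:reg}
Let $N$ be positive definite, and let the schedule satisfy
$\eta_t\ln t\to0$. Then, from every initialization, the algorithm
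\eqref{eq:J}, \eqref{eq:reg} converges almost surely.
\end{thm}

This covers all the rates in Table~\ref{tab}, including $1/\sqrt t$. The
safeguards of \cite{BGP20,BG20} make the step matrices square-summable by
construction. The term $\eta_tN$ is much weaker: a priori it only bounds
them by $N^{-1}$. The proof uses only boundedness of the inputs and
\eqref{eq:coercive}, so no density is needed here.

\subsection{Proof for the regularized case}

The matrix $H_t\deq J_t/\eta_t+N$ satisfies $H_t\succeq N$ and
\[
H_t=(1-\lambda_t)H_{t-1}+\lambda_tN+\sigma'(a_t)\,\xi_t\xi_t^\top .
\]
Write $\Delta\deq\theta_{t-1}-\theta_\prior$ and
$g\deq\sigma(-a_t)\xi_t-\lambda_tN\Delta$, so that
$\theta_t=\theta_{t-1}+H_t^{-1}g$. For $V_t\deq\theta_t^\top H_t\theta_t$,
the analogue of \eqref{eq:energy} is
\begin{multline*}
V_t=(1-\lambda_t)V_{t-1}+\sigma'(a_t)a_t^2+2a_t\sigma(-a_t)\\
+\lambda_t\big(\theta_\prior^\top N\theta_\prior-\Delta^\top N\Delta\big)+g^\top H_t^{-1}g .
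\end{multline*}
The last term is at most
$2\xi_t^\top N^{-1}\xi_t+2\lambda_t^2\Delta^\top N\Delta$. Once
$\lambda_t\leq1/2$, the terms in $\Delta$ have a nonpositive sum, and
\eqref{eq:hinge} gives
\[
V_t\leq(1-\lambda_t)V_{t-1}+C-2a_t^- .
\]
Multiply by $\eta_t$ and use $\eta_t(1-\lambda_t)=(1-\eta_t)\eta_{t-1}$.
With \eqref{eq:coercive} and \eqref{eq:r}, we obtain
\[
\E\big[\eta_tV_t+2\kappa^2r_t\big]\leq(1-\eta_t)\,\E\big[\eta_{t-1}V_{t-1}+2\kappa^2r_{t-1}\big]+C\eta_t .
\]
So $\E r_t$ is bounded. By Fatou's lemma, $\liminf r_t<\infty$ almost
surely, and Proposition~\ref{prop:ode} applies. \qed

\appendix
\section{Appendix: from bounded averages to convergence}

The following is an application of the ODE method \cite{Lju77,KC78}. The
case $N=0$ is the algorithm of Definition~\ref{def:ng}.

\begin{prop}\label{prop:ode}
Let $N\succeq0$ and $\eta_t\ln t\to0$. Then the algorithm \eqref{eq:J},
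\eqref{eq:reg} converges almost surely on the event
$\{\liminf r_t<\infty\}$.
\end{prop}

\begin{proof}
Let $X_t\deq(\theta_t,J_t)$ and $X^*\deq(\theta^*,J(\theta^*))$. Let
$\mathcal O$ be the open set of pairs $(\theta,J)$ with $J$ symmetric
positive definite.

\emph{The sequence $X_t$ has a limit point in $\mathcal O$.}
Suppose $r_t\leq r$ infinitely often, for some $r>0$. Then infinitely many
$t$ satisfy both $r_t\leq2r$ and $|\theta_t|\leq2r$. Indeed, if $r_t\leq r$
for all large $t$, then $\liminf|\theta_t|\leq r$ by \eqref{eq:r}.
Otherwise there are infinitely many $t$ with $r_{t+1}\leq r<r_t$. For
these, \eqref{eq:r} gives $|\theta_t|\leq r$ and
$r_t\leq r/(1-\eta_{t+1})$.

At such a time, the indices $s$ with $|\theta_{s-1}|>2r/\eps$ have total
weight at most $\eps$. Therefore
\[
J_t\succeq\sigma'(2Rr/\eps)\Big(\sum_{s=1}^t\rho_{s,t}\,\xi_s\xi_s^\top-\eps R^2\Id\Big).
\]
We have $\sum_s\rho_{s,t}^2\leq\eta_t=o(1/\ln t)$. By Hoeffding's
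inequality and the Borel--Cantelli lemma, the sum above tends to
$\E\xi\xi^\top$ almost surely. For small $\eps$, this bounds $J_t$ from
below along the subsequence. It is always bounded above.

\emph{The averaged equation.}
Since $\lambda_t\leq\eta_t$, we have
$X_t=X_{t-1}+\eta_tF(X_{t-1},\xi_t)+O(\eta_t^2)$, uniformly for $X_{t-1}$
in compact subsets of $\mathcal O$, where
\[
F((\theta,J),\xi)\deq\big(\sigma(-\theta\cdot\xi)J^{-1}\xi,\ \ \sigma'(\theta\cdot\xi)\,\xi\xi^\top-J\big).
\]
Averaging $F$ over $\xi$ gives the equation
\[
\dot\theta=-J^{-1}\nabla L(\theta),\qquad\dot J=\nabla^2L(\theta)-J .
\]
Along a solution $L$ decreases, so $\theta$ stays bounded. The second
equation then keeps $J$ in a compact set of positive definite matrices.
Hence $\dot L\leq-c|\nabla L|^2$, and every solution in $\mathcal O$ tends
to $X^*$. The linearization at $X^*$ is block triangular with diagonal
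blocks $-\Id$, so $X^*$ is exponentially stable.

\emph{Tracking.}
Fix a bounded function $f$ and $\tau>0$. Consider the maximum of
$|\sum_{s=t+1}^{t'}\eta_s(f(\xi_s)-\E f(\xi))|$ over those $t'$ with
$\sum_{s=t+1}^{t'}\eta_s\leq\tau$. By Hoeffding's maximal inequality, it
exceeds $\eps$ with probability at most $2\exp(-c\eps^2/(\tau\eta_t))$. So
it tends to $0$ almost surely. Apply this to the entries of $F(X,\cdot)$,
for $X$ in a countable dense subset of $\mathcal O$ and all integers
$\tau$. The map $F$ is locally Lipschitz in $X$, uniformly in $\xi$. The
Arzel\`a--Ascoli theorem and uniqueness of solutions then give the
following, almost surely: whenever $t_j\to\infty$ and
$X_{t_j}\to X\in\mathcal O$, the trajectory after time $t_j$, on the time
scale $\sum\eta_s$, converges locally uniformly to the solution started at
$X$.

In particular $X^*$ is a limit point of $(X_t)$. Given a small $\eps>0$,
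choose $\delta,\tau>0$ so that solutions starting within $\delta$ of $X^*$
stay within $\eps$, and are within $\delta/2$ at time $\tau$. By tracking
and compactness, if $t$ is large and $X_t$ is within $\delta$ of $X^*$, the
trajectory stays within $2\eps$ for a time $\tau$ and then is again within
$\delta$. By induction it stays within $2\eps$ forever. Thus $X_t\to X^*$.
\end{proof}

\end{document}
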